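\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The gravothermal catastrophe for an energy-constrained\\ Wasserstein gradient flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

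\begin{abstract}
We study the gradient flow of the entropy in a reflecting ball of $\R^3$, with a multiplier that fixes the Newtonian energy plus a kinetic term of heat capacity $c\geq0$. The case $c=0$ is the constrained flow of \cite{AA} for gravity. The case $c=3/2$ is the Chavanis--Sommeria--Robert model of a self-gravitating gas. We prove that below the Antonov energy, where isothermal spheres cease to exist, every solution with a continuous initial density blows up in finite time. No symmetry is assumed, and the threshold is sharp. The proof rests on a bound for the Newtonian energy in terms of the constrained Fisher information, and on a compactness theorem for almost stationary states. For $c>0$ and every energy, we also prove that thin radial unimodal shells of small mass and radius collapse with diverging temperature and entropy, without forming an atom. Their temperature is asymptotic to an explicit constant times $(T-t)^{-1/2}(\log\log\frac1{T-t})^{-5/2}$.
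\end{abstract}

\tableofcontents

\addcontentsline{toc}{section}{Introduction}
\section*{Introduction}
The starting point of this work is \cite{AA}. That paper considers the steepest descent of a free energy in Wasserstein space along a level set of a second functional $E$. It expresses the Lagrange multiplier in terms of the solution and identifies the entropy production with a constrained Fisher information. For regular $E$, it derives convergence to equilibrium from convexity, from dissipativity, or from an assumed log-Sobolev inequality. Here $E$ is the gravitational energy, which falls outside these hypotheses. It is the classical example in which fixing the energy differs from fixing the temperature, and the level set may contain no equilibrium.

Let $B$ be the open unit ball of $\R^3$. For a probability density $\rho$ on $B$, put
\[
\psi_\rho(x):=\int_B\frac{\rho(y)}{|x-y|}\,dy,\qquad W(\rho):=\frac12\int_B\rho\,\psi_\rho,\qquad E:=-W .
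\]
Given $c\geq0$ and $M\in\R$, we consider
\begin{equation}\label{PDE}
\partial_t\rho_t=\nabla\cdot\big(\nabla\rho_t-\lambda_t\rho_t\nabla\psi_{\rho_t}\big)\ \text{ in }B,\qquad \frac{c}{\lambda_t}+E(\rho_t)=M,
\end{equation}
with zero flux on $\partial B$. The multiplier $\lambda_t$ is the inverse temperature. When $c=0$, the constraint reads $E(\rho_t)=M$, and \eqref{PDE} is the equation of \cite{AA} with the confinement replaced by a wall. When $c=3/2$, the term $c/\lambda_t$ is the kinetic energy of a monatomic gas. Up to the change of clock $d\tau=\lambda_t\,dt$, \eqref{PDE} is then the microcanonical Smoluchowski--Poisson system of \cite{CSR,CRS}.

Antonov \cite{Antonov} found that, for $c=3/2$, no isothermal sphere has energy below $M_*\approx-0.335$. Lynden-Bell and Wood \cite{LBW} argued that the gas must then develop a core that contracts and heats up without limit. They called this the gravothermal catastrophe. For \eqref{PDE}, their picture raises two questions.

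The first is whether every solution collapses in finite time when $M<M_*$. Radial simulations support this \cite{CRS}. Biler and Nadzieja \cite{BN} obtained criteria for global existence and for blow-up, and van Duijn, Guerra and Peletier \cite{DGP} gave sufficient conditions for radial solutions. To our knowledge, none of the known criteria reaches $M_*$. The usual second moment argument gives $\frac{d}{dt}\int|x|^2\rho_t\leq6-2\lambda_tW(\rho_t)$. It is inconclusive for $c=3/2$, because $\lambda W$ tends to $3/2$ as $W\to\infty$. In addition, the Lyapunov functional is unbounded below when $c>0$, and the stationary equation is supercritical in dimension three.

The second question is whether the temperature can diverge. The simulations of \cite{CRS} suggested that it does. Later work concluded that it stays finite during the self-similar collapse; see the discussion in \cite{SC}. We know of no earlier rigorous example with unbounded temperature. At fixed temperature there is another mode of collapse, the imploding shell of \cite{HMV,BCKSV}, whose radial stability is proved in \cite{CGMN}. It creates a Dirac mass. We show that, under the energy constraint with $c>0$, such a shell heats the gas without bound and evaporates completely as it reaches the origin.

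\subsection*{\underline{Main contributions}}
\begin{itemize}
\item\textbf{(C1)} For each $c\geq0$, all solutions with continuous initial density blow up in finite time when $M$ is below the Antonov energy $M_*(c)$. The threshold is sharp. For $c>0$, the lifespan is bounded independently of the initial density: see Theorem \ref{Thm1}.
\item\textbf{(C2)} Every global solution converges to an isothermal sphere, provided $M<-3/5$ in the case $c=0$: see Theorem \ref{Thm2}.
\item\textbf{(C3)} The constrained Fisher information controls the Newtonian energy, and almost stationary states whose multiplier stays above a positive constant are compact: see Theorem \ref{Thm3}. This also gives the sharp collapse threshold at fixed temperature, again without symmetry: see Example \ref{ExCanonical}.
\item\textbf{(C4)} For $c>0$ and any $M$, thin radial unimodal shells of small mass and radius reach infinite temperature and entropy in finite time. We find the exact rate: see Theorem \ref{Thm4}.
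\end{itemize}

\subsection*{\underline{Plan of the paper}}
Section \ref{SecMain} states the assumptions and the theorems. Section \ref{SecStat} treats stationary and almost stationary states. Section \ref{SecShell} approximates a thin shell by a shock of the Burgers equation. Section \ref{SecEntropy} contains the estimates drawn from the entropy production. Section \ref{SecEx} gives examples, and Section \ref{SecProofs} proves the theorems.

\section{Assumptions and main theorems}\label{SecMain}
Densities are extended by zero outside $B$ and identified with measures. A \emph{regular density} is a positive probability density in $C^1(\overline B)$. We write $\psi=\psi_\rho$, and $\psi_f$ for the potential of any other function $f$. Every probability density satisfies $W\geq1/4$. If $\rho$ is radial and $m(r)$ is the mass of $\{|x|\leq r\}$, then
\begin{equation}\label{radialW}
\psi'(r)=-\frac{m(r)}{r^2},\qquad W=\frac12\int_0^\infty\frac{m(r)^2}{r^2}\,dr .
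\end{equation}
The uniform density has $W=3/5$. The letter $C$ denotes constants that may change from line to line.

\medskip\noindent\textbf{About the multiplier.} The constraint gives $\lambda_t=\lambda(\rho_t)$, where
\begin{equation}\label{multiplier}
\lambda(\rho)=\frac{c}{M+W(\rho)}\quad(c>0),\qquad
\lambda(\rho)=\frac{4\pi\int_B\rho^2+\int_{\partial B}\rho\,\partial_\nu\psi}{\int_B\rho|\nabla\psi|^2}\quad(c=0).
\end{equation}
Define
\[
\cE(\rho):=\int\rho\log\rho+c\log\lambda(\rho),\qquad
\cI_\lambda(\rho):=\int\big|\nabla\log\rho-\lambda\nabla\psi\big|^2\rho ,
\]
where the last term of $\cE$ is omitted if $c=0$. The physical entropy is $-\cE$. The constrained Fisher information of \cite{AA} is $\min_\lambda\cI_\lambda(\rho)$.

\medskip\noindent\textbf{About isothermal spheres.} An \emph{isothermal sphere} is a pair $(\rho,\lambda)$, where $\lambda>0$ and $\rho$ is a radial probability density, possibly unbounded, proportional to $e^{\lambda\psi}$ on $B$. Its energy is $c/\lambda-W(\rho)$. Let $\varphi$ solve the Emden equation $\varphi''+2\varphi'/\xi=e^{-\varphi}$ with $\varphi(0)=\varphi'(0)=0$. The \emph{Antonov energy} is
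\begin{equation}\label{Antonov}
M_*(c):=\inf_{\xi>0}\mathsf M_c(\xi),\qquad
\mathsf M_c(\xi):=\frac{c-3}{\xi\varphi'(\xi)}+\frac{e^{-\varphi(\xi)}}{\varphi'(\xi)^2}.
\end{equation}
By Proposition \ref{PropSpheres}, it is finite and equals the infimum of the energies of isothermal spheres.

\medskip\noindent\textbf{About shells.} A radial density is \emph{unimodal} if it is nondecreasing and then nonincreasing in $r$. Let $a,R,\delta\in(0,1)$. A continuous radial unimodal probability density is a \emph{$\delta$-shell with parameters $(a,R)$} if $(1+|M|)R\leq\delta a^2$ and the function $n(z):=m(Rz^{1/3})/a$ satisfies
\begin{equation}\label{shell}
n(1-\delta)\leq\delta,\qquad n(1+\delta)\geq1-\delta,\qquad n(z)\leq1+\delta z^{1/12}\quad\text{for }z\geq1 .
\end{equation}
Thus a mass close to $a$ sits near the sphere of radius $R$, and the remaining mass lies mostly far outside it.

\subsection*{\underline{Assumptions}}
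\begin{assumption}[\texttt{Initial density}]\label{A1}
The function $\rho_0\in C(\overline B)$ is a probability density. If $c>0$, then $M+W(\rho_0)>0$. If $c=0$, then $M=-W(\rho_0)<-3/5$.
\end{assumption}
Under this assumption, \eqref{PDE} has a unique maximal classical solution (Proposition \ref{PropLocal}). We denote its lifespan by $T\in(0,\infty]$.

\begin{assumption}[\texttt{Thin shell}]\label{A2}
We have $c>0$, and $\rho_0$ is a $\delta_*$-shell with parameters $(a,R)$, where $a\leq a_*$. Here $\delta_*>0$ is an absolute constant and $a_*>0$ depends only on $c$. Both are fixed in Section \ref{SecProofs}.
\end{assumption}
Assumption \ref{A2} implies Assumption \ref{A1}, since it gives $W(\rho_0)\geq a^2/(4R)>|M|$. It can be met for every $M\in\R$ (Example \ref{ExShell}).

\subsection*{\underline{Collapse and convergence}}
\begin{theorem}[\texttt{Collapse below the Antonov energy}]\label{Thm1}
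Under Assumption \ref{A1}, if $M<M_*(c)$, then $T<\infty$ and $\limsup_{t\to T}\|\rho_t\|_\infty=\infty$. More precisely,
\[
T\leq C(c,M)\quad\text{if }c>0,\qquad T\leq C(M)\big(\cE(\rho_0)+\log|B|\big)\quad\text{if }c=0 .
\]
The threshold is sharp: for every $M>M_*(c)$, with $M<-3/5$ if $c=0$, equation \eqref{PDE} has a smooth stationary solution.
\end{theorem}

\begin{theorem}[\texttt{Global solutions}]\label{Thm2}
Under Assumption \ref{A1}, if $T=\infty$, then $\rho_t$ converges in the Wasserstein distance $\cW_2$ to an isothermal sphere of energy $M$.
\end{theorem}

\subsection*{\underline{A functional inequality}}
\begin{theorem}[\texttt{Energy bound and compactness}]\label{Thm3}
There is an absolute constant $C$ such that every regular density satisfies
\begin{equation}\label{mainineq}
W(\rho)\leq C\Big(1+\min_{\lambda\in\R}\cI_\lambda(\rho)\Big)^2 .
\end{equation}
Moreover, let $\rho_j$ be regular densities and $\lambda_j$ real numbers with $\cI_{\lambda_j}(\rho_j)\to0$. Along a subsequence, one of the following holds.
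\begin{enumerate}
\item[(a)] There is an isothermal sphere $(\rho,\lambda)$ such that $\lambda_j\to\lambda$, $\rho_j\to\rho$ in $L^1$, and $W(\rho_j)\to W(\rho)$.
\item[(b)] $\limsup\lambda_j\leq0$ and $\limsup W(\rho_j)\leq3/5$.
\end{enumerate}
\end{theorem}

\subsection*{\underline{Thermal runaway}}
\begin{theorem}[\texttt{Divergence of the temperature}]\label{Thm4}
Let $\kappa:=\frac52-\frac32\,2^{2/3}\approx0.119$. Under Assumption \ref{A2}, we have $T<\infty$. As $t\to T$, we have $\cE(\rho_t)\to-\infty$ and
\begin{equation}\label{loglog}
\frac1{\lambda_t}\sim\frac{c}{2\sqrt{2(T-t)}}\left(\frac{\kappa}{\log\log\frac1{T-t}}\right)^{5/2}.
\end{equation}
Moreover, $\rho_t$ converges weakly to a probability measure $\mu_T$ with
\begin{equation}\label{finalmass}
\mu_T\big(\{|x|\leq r\}\big)\sim\frac{c\,\kappa}{\log\log(1/r)}\qquad(r\to0).
\end{equation}
In particular, $\mu_T$ has no atom.
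\end{theorem}

\begin{remark}
Theorem \ref{Thm1} does not describe the singularity, and we do not claim that the temperature diverges in every collapse. For $c>0$, the multiplier is bounded above along each solution, so the lifespans above are also finite in the clock $\tau$. Some authors impose a Dirichlet condition on the potential. For radial densities this only shifts $M$ by a constant. Our nonradial results concern the free-space potential.
\end{remark}

\section{Characterization of stationary states}\label{SecStat}
The first proposition is classical \cite{Chandra,LBW}. We include a proof because we need it for unbounded densities.

\begin{proposition}[\texttt{Isothermal spheres}]\label{PropSpheres}
The isothermal spheres are the following:
\begin{itemize}
\item for each $\xi>0$, the sphere $\rho\propto e^{-\varphi(\xi|x|)}$, with $\lambda=\xi\varphi'(\xi)$ and energy $\mathsf M_c(\xi)$;
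\item the singular sphere $\rho=1/(4\pi|x|^2)$, with $\lambda=2$ and energy $c/2-1$.
\end{itemize}
As $\xi\to\infty$, we have $\xi\varphi'(\xi)\to2$ and $\mathsf M_c(\xi)\to c/2-1$. As $\xi\to0$, $\mathsf M_c(\xi)$ tends to $+\infty$ if $c>0$ and to $-3/5$ if $c=0$. At most countably many spheres have a given energy.
\end{proposition}
\begin{proof}
By \eqref{radialW}, the density of an isothermal sphere is decreasing and smooth for $r>0$. Put $U=4\pi\lambda r^2\rho$ and $V=\lambda m/r=r^{-1}\int_0^rU\,dr$. With a dot for $d/d\log r$,
\[
\dot U=U(2-V),\qquad\dot V=U-V .
\]
The function $\mathcal H=\frac12(V-2)^2+U-2-2\log(U/2)$ is nonnegative, and $\dot{\mathcal H}=-(V-2)^2$. Since $\rho$ decreases, $V\geq U/3$, so $\dot U\leq U(2-U/3)$. A value $U>6$ would force $U$ to be infinite at a smaller positive radius. Hence $U,V\leq6$.

Suppose that $\mathcal H$ stays bounded as $r\to0$. LaSalle's principle gives $(U,V)\to(2,2)$ as $r\to0$. Then $\mathcal H\equiv0$, which is the singular sphere. Otherwise $U\to0$, and so $V\to0$. The first equation then gives $U\leq Cr$, whence $V\leq Cr$. Thus $\psi'$ is bounded, and $\log(\rho(0)/\rho(r))=\varphi(\xi r)$ with $\xi^2=4\pi\lambda\rho(0)$. At $r=1$ we find $V=\lambda=\xi\varphi'(\xi)$ and $U=\xi^2e^{-\varphi(\xi)}$. Conversely, each $\xi>0$ defines a sphere.

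Multiplying $\nabla\rho=\lambda\rho\nabla\psi$ by $x$ and integrating gives $\lambda W=3-4\pi\rho(1)$, which yields the energies. As $\xi\to\infty$, LaSalle's principle gives $(U,V)\to(2,2)$. As $\xi\to0$, the density becomes uniform and $\lambda\to0$. Finally, $\mathsf M_c$ is real analytic and not constant.
\end{proof}

The next statement is a quantitative form of continuous Steiner symmetrization \cite{Brock}. The use of this deformation to prove symmetry of stationary states comes from \cite{CHVY}.

\begin{proposition}[\texttt{Almost stationary states are almost symmetric}]\label{PropSym}
Let $\rho$ be a regular density and $\lambda>0$. If $\mathsf R$ is the reflection in any plane through the barycenter $\bar x$ of $\rho$, then
\[
\cW_2^2(\rho,\mathsf R_\#\rho)\leq\frac{32}{\lambda}\sqrt{\cI_\lambda(\rho)} .
\]
\end{proposition}
\begin{proof}
We may take the plane $\{x_1=\bar x_1\}$. Write $x=(x_1,x')$. Let $P$ be Lebesgue measure on $\{(x,h):x\in B,\ 0<h<\rho(x)\}$. It is a probability measure with first marginal $\rho$. For each $(x',h)$, the set $\{x_1:x\in B,\ \rho(x)>h\}$ is a disjoint union of open intervals. Let $q(x,h)$ be the midpoint of the interval containing $x_1$. The map $(x,h)\mapsto(2q-x_1,x',h)$ preserves $P$. Hence $\int q\,dP=\bar x_1$ and
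\[
\cW_2^2(\rho,\mathsf R_\#\rho)\leq4\operatorname{Var}_P(q).
\]

On each interval $I$ we have $q\int_I\partial_1\log\rho\,dx_1\geq0$. Indeed, if neither endpoint is on $\partial B$, the integral vanishes. If both are, then $q=0$. If only the right endpoint is, then $q\geq0$, and $\rho$ equals $h$ at the left endpoint and is at least $h$ at the right one. The remaining case is symmetric. Since $|q|\leq1$, it follows that
\[
\sqrt{\cI_\lambda}\geq\int q\,\partial_1(\log\rho-\lambda\psi)\,dP
\geq\frac\lambda2\iint(q-\tilde q)\,\frac{x_1-y_1}{|x-y|^3}\,dP(x,h)\,dP(y,\tilde h),
\]
where $\tilde q=q(y,\tilde h)$.

Condition on $x'\neq y'$, on $h,\tilde h$ and on the two intervals, with $q\geq\tilde q$ say. The density $g$ of $u=x_1-y_1$ is symmetric and unimodal about $q-\tilde q$. So $g(u)\geq g(-u)$ for $u>0$. The kernel $k(u)=u(u^2+|x'-y'|^2)^{-3/2}$ is odd. Since $|x-y|\leq2$, it satisfies $k(u)\geq u/8$ whenever $u>0$ and $g(u)>0$. Therefore
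\[
\int kg=\int_0^\infty k(u)\big(g(u)-g(-u)\big)du\geq\frac{q-\tilde q}8 .
\]
This gives $\sqrt{\cI_\lambda}\geq\frac\lambda8\operatorname{Var}_P(q)$.
\end{proof}

\section{Shell approximation}\label{SecShell}
In this section $c>0$ and the solution is radial. Put $\theta=1/\lambda$ and $d\tau=\lambda\,dt$. The mass function satisfies
\begin{equation}\label{masseq}
m_\tau=\theta\Big(m_{rr}-\frac2rm_r\Big)+\frac{m\,m_r}{r^2},\qquad m(\tau,0)=0,\quad m(\tau,1)=1 .
\end{equation}
Suppose that the solution is a $\delta$-shell with parameters $(a,R)$ at time $\tau_0$. Define $n(\sigma,z)$ by
\[
m=a\,n,\qquad r^3=R^3z,\qquad\tau=\tau_0+\frac{2R^3}{3a}\sigma .
\]
By \eqref{radialW} and \eqref{multiplier}, for $0<z<R^{-3}$,
\begin{equation}\label{burgers}
n_\sigma=\frac{3a}c\,\Theta\,z^{4/3}n_{zz}+(n^2)_z,\qquad
\Theta:=\frac{2cR}{a^2}\,\theta=\frac{2RM}{a^2}+\int_0^\infty\frac{n^2\,dz}{3z^{4/3}} .
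\end{equation}
This is a Burgers equation whose viscosity is proportional to the mass of the shell.

\begin{lemma}[\texttt{Shape and far field}]\label{LemShape}
The density stays unimodal. If $\delta\leq1/20$, then, as long as the solution exists and $\sigma\leq2$,
\begin{equation}\label{farfield}
n(\sigma,z)\leq1+8\delta\max(1,z)^{1/12}.
\end{equation}
\end{lemma}
\begin{proof}
With $g=m/r^3$, the function $w=\rho_r/r$ solves
\[
w_t=w_{rr}+\frac4rw_r+\lambda g\,rw_r+\lambda(12\pi\rho-g)w,\qquad w(t,1)=-\lambda\rho(t,1)<0 .
\]
This is a radial linear parabolic equation in dimension five, with coefficients bounded locally in time. By Sturm's theorem, in the radial form of \cite{CP}, the number of sign changes of $w$ does not increase. This proves the first claim for smooth unimodal data satisfying the boundary condition. The general case follows by uniform approximation and continuous dependence.

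For $A,p\geq0$, the function $(A+pz)/(1-2p\sigma)$ solves the first equation of \eqref{burgers}, whatever $\Theta$ is, and it increases in time. Given $z_0\geq1$, take $A=1+\delta z_0^{1/12}$ and $p=\delta z_0^{-11/12}$. By \eqref{shell} and the comparison principle, $n(\sigma,z_0)\leq(1+2\delta z_0^{1/12})/(1-4\delta)$. This gives \eqref{farfield}, since $n$ is nondecreasing in $z$.
\end{proof}

Fix $\omega\in(0,1/10)$ with $25(2\omega)^{1/12}\leq1/4$. Constants depending only on $\omega$ are regarded as absolute.

\begin{proposition}[\texttt{One step of the collapse}]\label{PropStep}
There is an absolute $\bar\delta\in(0,\omega/100)$ and, for each $\delta\leq\bar\delta$, a number $\bar a(\delta)\in(0,1/2)$, depending also on $c$, with the following property. Suppose that the solution is a $\delta$-shell with parameters $(a,R)$ at $\sigma=0$, where $a\leq\bar a(\delta)$. Then it exists for $\sigma\in[0,1-\omega]$, and on this interval
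\begin{gather}
n\leq2\delta\ \text{ for }z\leq1-\sigma-5\delta,\qquad n\geq1-2\delta\ \text{ for }z\geq1-\sigma+5\delta,\label{front}\\
|\Theta-(1-\sigma)^{-1/3}|\leq C\delta .\label{Theta}
\end{gather}
At $\sigma=1-\omega$ it is a $\delta/2$-shell, with parameters satisfying $|a'/a-1|\leq8\delta$ and $|(R'/R)^3-\omega|\leq4\delta$.
\end{proposition}
\begin{proof}
\texttt{Consequences of \eqref{front}.} Suppose that \eqref{front} holds at a time $\sigma\leq1-\omega$. The mean of $n_z$ is less than $1$ on $[\omega/2,3\omega/4]$ and greater than $1$ on $[1-\sigma-5\delta,1-\sigma+5\delta]$. Now $n_z$ is a constant multiple of the density, so it is unimodal. Hence $n$ is convex and $n_z\leq1$ on $[0,\omega/2]$. In particular $n\leq4\delta z/\omega$ there. Inserting this bound, \eqref{front} and \eqref{farfield} in the formula for $\Theta$ gives \eqref{Theta}.

The density is thus bounded near the origin. Away from the origin, it solves a linear Fokker--Planck equation with bounded drift and bounded mass, so it is bounded there too \cite{LSU}. Therefore the solution cannot blow up while \eqref{front} holds. We choose $\bar\delta$ so small that \eqref{Theta} implies $\Theta\leq\frac32\omega^{-1/3}$.

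\medskip\texttt{Inviscid limit.} Fix $\delta\leq\bar\delta$ and take any sequence of such solutions $n^j$ with $a_j\to0$. It suffices to prove the conclusions for large $j$ along a subsequence. Stop $n^j$ when $\sigma=1-\omega$, when $\Theta$ reaches $2\omega^{-1/3}$, or at blow-up, whichever comes first.

The functions $n^j$ are monotone in $z$ and locally bounded. By \eqref{burgers}, $\int n^j\chi\,dz$ is uniformly Lipschitz in time for each $\chi\in C_c^\infty(0,\infty)$. So a subsequence converges in $L^1_{\rm loc}$, uniformly up to the stopping times, to a weak solution $n$ of $n_\sigma=(n^2)_z$. The limit is nondecreasing in $z$, so it satisfies Oleinik's entropy condition. It is nonnegative, so no characteristic enters through $z=0$. Extend its initial value $n_0$ by zero to $z\leq0$. Then $n$ is the restriction of the entropy solution on $\R$, and the Hopf--Lax formula \cite{Dafermos} gives
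\begin{equation}\label{HopfLax}
n(\sigma,z)=n_0(x)=\frac{x-z}{2\sigma},\qquad\text{where $x$ maximizes }\ \int_0^xn_0-\frac{(x-z)^2}{4\sigma}.
\end{equation}

We compare $n$ locally with two shocks: one from $\delta$ to $1+2\delta$ starting at $1-\delta$, and one from $0$ to $1-\delta$ starting at $1+\delta$. This gives $n\leq\delta$ for $z<1-\sigma-4\delta$ and $n\geq1-\delta$ for $z>1-\sigma+2\delta$. By monotonicity in $z$, \eqref{front} holds for $n^j$ up to the stopping time when $j$ is large. By the first step, that time is $1-\omega$.

\medskip\texttt{The new shell.} Let $\sigma=1-\omega$. Comparing mean slopes as in the first step shows that $n_0$ is convex on $[0,1/2]$ and concave on $[5/4,\infty)$. Hence $n_0(x)\leq2\delta x$ on $[0,1/2]$, and $n_0$ is $12\delta$-Lipschitz on $[3/2,\infty)$.

No maximizer in \eqref{HopfLax} lies in $[1-\delta,1+\delta]$. Indeed, at such a point the second difference with step $\sigma$ of the maximized function is at least $(\sigma-2\delta)(1-2\delta)-\sigma/2>0$. The maximizers are nondecreasing in $z$, so they jump over this interval at a single point $\hat z$. The shock bounds give $|\hat z-\omega|\leq4\delta$. Put $q=n(\sigma,\hat z^+)\in[1-\delta,1+8\delta]$. From $n=n_0(z+2\sigma n)$ we get
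\[
n\leq2\delta(z+2\delta)\leq4\omega\delta\quad(0<z<\hat z),\qquad
q\leq n\leq q+24\delta(z-\hat z)\quad(z>\hat z).
\]
Thus, for large $j$,
\[
n^j\big(\sigma,(1-\tfrac\delta2)\hat z\big)\leq\tfrac\delta2q,\qquad
n^j\big(\sigma,(1+\tfrac\delta2)\hat z\big)\geq(1-\tfrac\delta2)q,\qquad
n^j(\sigma,z)\leq q+25\delta z^{1/12}\quad(z\geq\hat z).
\]
In the last inequality we used the convergence for $z\leq1$ and \eqref{farfield} for $z\geq1$. Set $a'=qa_j$ and $R'=\hat z^{1/3}R_j$. Since $25\hat z^{1/12}\leq1/4$, these bounds give \eqref{shell} with $\delta/2$. Also $R'/a'^2\leq R_j/(2a_j^2)$, which gives the remaining condition.
\end{proof}

\section{Constrained mean-field entropy}\label{SecEntropy}
\subsection*{\underline{Lyapunov functional}}
The local theory is standard; compare \cite{BN,DGP}.

\begin{proposition}[\texttt{Local solutions and entropy production}]\label{PropLocal}
Under Assumption \ref{A1}, equation \eqref{PDE} has a unique maximal solution $\rho\in C([0,T);C(\overline B))$. It is positive and classical for $t>0$, and it depends continuously on $\rho_0$. If $T<\infty$, then $\limsup_{t\to T}\|\rho_t\|_\infty=\infty$. Moreover,
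\begin{equation}\label{dissipation}
\frac d{dt}\cE(\rho_t)=-\cI_{\lambda_t}(\rho_t),\qquad
\cW_2^2(\rho_t,\rho_{t'})\leq(t'-t)\int_t^{t'}\cI_{\lambda_u}(\rho_u)\,du .
\end{equation}
\end{proposition}
\begin{proof}
Let $p_t$ be the Neumann heat kernel of $B$. The problem is equivalent to
\[
\rho_t(x)=\int_Bp_t(x,y)\rho_0(y)\,dy+\int_0^t\lambda(\rho_u)\int_B\nabla_yp_{t-u}(x,y)\cdot(\rho_u\nabla\psi_{\rho_u})(y)\,dy\,du .
\]
We have $\int_B|\nabla_yp_t(x,y)|\,dy\leq Ct^{-1/2}$. The nonlinearity is Lipschitz on bounded subsets of $C(\overline B)$ on which the denominator in \eqref{multiplier} is bounded below. The contraction principle gives a unique local solution and continuous dependence. Parabolic regularity and the strong maximum principle \cite{LSU} make it classical and positive for $t>0$.

When $c=0$, formula \eqref{multiplier} gives $\frac d{dt}W=0$. In both cases, $\frac d{dt}\cE=\int(\log\rho-\lambda\psi)\partial_t\rho=-\cI_\lambda$. The Benamou--Brenier formula gives the bound on $\cW_2$.

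Finally, the denominators stay away from zero. For $c>0$, we have $c\log\lambda_t\leq\cE(\rho_0)+\log|B|$. For $c=0$, we have $\int\rho|\nabla\psi|^2\geq(\int\rho\,x\cdot\nabla\psi)^2=W^2$. So a bounded solution can be continued.
\end{proof}

\subsection*{\underline{Nonnegative multipliers}}
In this subsection $\rho$ is a regular density, $\lambda\geq0$, and $K:=1+\cI_\lambda(\rho)$. All constants are absolute.

Let $v$ be a Lipschitz vector field with $v\cdot x\geq0$ on $\partial B$. We integrate by parts in the inequality $\int v\cdot(\nabla\rho-\lambda\rho\nabla\psi)\leq\|v\|_{L^\infty(B)}\sqrt K$ and symmetrize. This gives
\begin{equation}\label{virial}
\frac\lambda2\iint\frac{(v(x)-v(y))\cdot(x-y)}{|x-y|^3}\rho(x)\rho(y)\,dx\,dy\leq\int\rho\,\nabla\cdot v+\|v\|_{L^\infty(B)}\sqrt K .
\end{equation}
The choice $v=x$ gives
\begin{equation}\label{virial0}
\lambda W\leq3+\sqrt K .
\end{equation}
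This does not bound $W$ when $\lambda$ is small, and it does not prevent energy from concentrating. We therefore use a small monotone field that acts as a dilation on every deep well of the potential at once.

\begin{lemma}[\texttt{Virial inequality in the wells}]\label{LemWells}
Let $L>0$. Let $A_i$ be the projection of $\{x\in\R^3:\psi(x)>L\}$ on the $i$-th axis, and put $\ell=\sum_{i=1}^3|A_i\cap[-1,1]|$. Then
\[
\frac\lambda2\int(\psi-L)_+\,\rho\leq\sum_{i=1}^3\int_{\{x_i\in A_i\}}\rho+\ell\sqrt K .
\]
\end{lemma}
\begin{proof}
Apply \eqref{virial} with $v_i(x)=\int_0^{x_i}\mathbf 1_{A_i}$. Then $v\cdot x\geq0$, $|v|\leq\ell$ on $B$, and the integrand on the left is nonnegative. If $x$ and $y$ lie in the same connected component $O$ of $\{\psi>L\}$, then $v(x)-v(y)=x-y$. So the left side of \eqref{virial} is at least $\frac\lambda2\sum_O\int_O\rho\,\psi_{\rho\mathbf 1_O}$. The potential of $\rho\mathbf 1_{O^c}$ is harmonic in the bounded set $O$ and is at most $L$ on $\partial O$. Hence $\psi_{\rho\mathbf 1_O}\geq\psi-L$ in $O$.
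\end{proof}

The next lemma bounds $\ell$. It is an elementary case of the Hausdorff content estimates of Adams \cite{Adams}. The proof follows the exponential integrability argument of \cite[Lemma 7.20]{GT}.

\begin{lemma}[\texttt{Projections of the wells}]\label{LemProj}
Let $f\geq0$ be bounded on $B$, with mass $\alpha>0$. If $A$ is the projection of $\{\psi_f>L\}$ on a coordinate axis, then
\[
|A\cap[-1,1]|\leq\frac CL\int f\log\Big(e+\frac f\alpha\Big).
\]
\end{lemma}
\begin{proof}
Take the first axis, and put $A'=A\cap[-1,1]$. Since $\{\psi_f>L\}$ is open, there is a measurable map $z:A'\to\R^3$ with $z_1(u)=u$ and $\psi_f(z(u))>L$. Let $G(y)=\int_{A'}|y-z(u)|^{-1}du$. Then $L|A'|\leq\int fG$. For an integer $p\geq2$ and $y\in B$, H\"older's inequality gives
\[
G(y)^p\leq\Big(\int_{-1}^1|y_1-u|^{-1+\frac1{p-1}}du\Big)^{p-1}\int_{A'}\frac{du}{|y-z(u)|^2}.
\]
Hence $\int_BG^p\leq8\pi(2p)^{p-1}$, and so $\int_Be^{G/6}\leq C$. We conclude with the entropy inequality
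\[
\int fG\leq6\int f\log(f/\alpha)+6\alpha\log\int_Be^{G/6}.\qedhere
\]
\end{proof}

Now put $\phi:=\sqrt\rho\,e^{-\lambda\psi/2}$. Since $\lambda\psi\geq0$, we have $\int\phi^2\leq1$ and $4\int|\nabla\phi|^2\leq\cI_\lambda$. Extend $\phi$ to $H^1(\R^3)$. The Sobolev inequality, the trace inequality and the identity $4\pi\int\phi f=\int\nabla\phi\cdot\nabla\psi_f$ give
\begin{equation}\label{phi}
\|\phi^2\|_{L^3}\leq CK,\qquad\sup_u\int_{\{x_i=u\}}\phi^2\leq CK,\qquad\int\phi f\leq C\Big(K\int f\psi_f\Big)^{1/2}.
\end{equation}
Let $f=\rho\mathbf 1_S$ have mass $\alpha>0$. On $S$ we have $e+f/\alpha\leq e^{\lambda\psi}(2+\phi/\sqrt\alpha)^2$. Jensen's inequality and \eqref{phi} then give
\begin{equation}\label{LlogL}
\int f\log\Big(e+\frac f\alpha\Big)\leq\lambda\int f\psi+2\alpha\log\bigg(2+\frac{C}{\alpha^{3/2}}\Big(K\int f\psi\Big)^{1/2}\bigg).
\end{equation}

Mass lying in a deep well carries more energy than the virial inequality allows. For exact solutions of elliptic equations, this supercritical mechanism appears in the uniqueness theorem of Schaaf \cite{Schaaf}.

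\begin{lemma}[\texttt{High temperature}]\label{LemHot}
There is $\eta_0>0$ with the following property. Suppose that $\eta:=\lambda K\leq\eta_0$. Write $\rho=g+f$, where $f=\rho\mathbf 1_{\{\lambda\psi>24\}}$. Then
\[
\|g\|_{L^3}+\|\psi_g\|_\infty\leq CK,\qquad\int f\psi\leq CK^2\eta .
\]
\end{lemma}
\begin{proof}
The first bound follows from $g\leq e^{24}\phi^2$ and \eqref{phi}. For the second, we may assume that $\alpha=\int f>0$. Put $Y=\lambda\int f\psi$, so that $Y\geq24\alpha$.

We apply Lemma \ref{LemWells} with $L=12/\lambda$. Its left side is at least $Y/4$. By \eqref{phi}, its right side is at most $3\alpha+CK\ell\leq Y/8+CK\ell$. Hence $Y\leq CK\ell$.

For small $\eta_0$ we have $\lambda\psi_g\leq6$, so $\{\psi>L\}\subset\{\psi_f>6/\lambda\}$. Lemma \ref{LemProj} and \eqref{LlogL} give
\[
Y\leq C\eta\Big[Y+2\alpha\log\big(2+Z(Y/\alpha)^{3/2}\big)\Big],\qquad Z:=\frac{C\sqrt{K/\lambda}}Y .
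\]
Since $\alpha\leq Y$ and $\alpha\log(Y/\alpha)\leq Y$, we get $1\leq C\eta\log(2+Z)$. For small $\eta_0$ this forces $Z\geq e^{1/(C\eta)}$. Therefore
\[
\int f\psi=\frac Y\lambda\leq CK^{1/2}\lambda^{-3/2}e^{-1/(C\eta)}=CK^2\eta^{-3/2}e^{-1/(C\eta)}\leq CK^2\eta.\qedhere
\]
\end{proof}

\subsection*{\underline{Negative multipliers}}
Along the flow, these can occur only when $c=0$.

\begin{lemma}[\texttt{Repulsive case}]\label{LemNeg}
Let $\rho$ be a regular density, $\lambda\leq0$ and $K=1+\cI_\lambda(\rho)$. For every $\chi\in C^1_c(B)$ with $0\leq\chi\leq1$,
\begin{equation}\label{neg}
\int\frac{|x\times\nabla\rho|^2}\rho\leq\cI_\lambda,\qquad
\int\chi^2\frac{|\nabla\rho|^2}\rho+8\pi|\lambda|\int\chi^2\rho^2\leq\cI_\lambda+4\|\nabla\chi\|_\infty^2 .
\end{equation}
Moreover, $\sup_x\int|x-y|^{-3/2}\rho(y)\,dy\leq CK$.
\end{lemma}
\begin{proof}
Let $\Omega$ be a component of $x\times\nabla$. By rotation invariance, $\Omega\psi=\psi_{\Omega\rho}$, so $\int\Omega\rho\,\Omega\psi\geq0$. Expanding $\sum_\Omega\int|\Omega(\log\rho-\lambda\psi)|^2\rho\leq\cI_\lambda$ gives the first inequality. For the second, expand $\int\chi^2|\nabla(\log\rho-\lambda\psi)|^2\rho$. The cross term equals
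\[
8\pi|\lambda|\int\chi^2\rho^2-4|\lambda|\int\chi\rho\,\nabla\chi\cdot\nabla\psi ,
\]
and Young's inequality absorbs the last integral.

The Sobolev inequality now gives $\|\rho\|_{L^3(|x|\leq1/2)}\leq CK$. The Sobolev inequality on spheres, applied to $\sqrt\rho$, gives $\int_{1/2}^1\|\rho\|_{L^6(|x|=r)}\,dr\leq CK$. The kernel $|x-\cdot|^{-3/2}$ is bounded in $L^{3/2}(B)$ and in $L^{6/5}$ of these spheres, uniformly in $x$. H\"older's inequality gives the last claim.
\end{proof}

\section{Examples and applications}\label{SecEx}
The numerical values below are quoted from \cite{LBW,CRS}. They play no role in the proofs.

\subsection*{\underline{Fixed energy}}
\begin{example}[\texttt{Monatomic gas}]
For $c=3/2$ one has $M_*\approx-0.335$. By Theorem \ref{Thm1}, at any lower energy all solutions collapse before a time that depends only on the energy. By Theorem \ref{Thm4}, some solutions collapse at every energy, including positive ones.
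\end{example}

\begin{example}[\texttt{Fixed potential energy}]
For $c=0$, Proposition \ref{PropSpheres} gives $M_*(0)\leq-1$. The functional $\cE$ is bounded below, and the denominator of the multiplier is at least $M^2$. All solutions nevertheless blow up when $M<M_*(0)$. So these two properties do not ensure global classical solutions for a singular constraint.
\end{example}

\begin{example}[\texttt{Explicit shells}]\label{ExShell}
Fix $c>0$, $M\in\R$ and $a\leq a_*$. Let $g$ be a continuous radial unimodal probability density supported in $\{\,||x|^3/R^3-1|\leq\delta_*/2\}$, and put $\rho_0=(1-a)/|B|+ag$. The uniform part contributes at most $R^3z/a$ to $n(z)$. So Assumption \ref{A2} holds when $R^{1/4}\leq a\delta_*/2$ and $(1+|M|)R\leq\delta_*a^2$. The inequalities \eqref{shell} are then strict. Hence the assumption also holds for every continuous radial unimodal probability density that is uniformly close enough to $\rho_0$.
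\end{example}

\subsection*{\underline{Fixed temperature}}
\begin{example}[\texttt{Smoluchowski--Poisson equation}]\label{ExCanonical}
Drop the constraint in \eqref{PDE} and fix $\lambda_t=\lambda>0$. Let $\lambda_*=\sup_\xi\xi\varphi'(\xi)\approx2.52$. Smooth stationary solutions exist for $\lambda<\lambda_*$. We claim that, for $\lambda>\lambda_*$, every solution with a continuous initial density blows up before a time depending only on $\lambda$.

The proof of Proposition \ref{PropLocal} applies with the functional $\mathcal F=\int\rho\log\rho-\lambda W$. By \eqref{virial0} and \eqref{LlogL} with $S=B$, we have $\mathcal F^2\leq C(1+\cI_\lambda)$. No isothermal sphere has this value of $\lambda$, so Theorem \ref{Thm3} gives $\inf\cI_\lambda>0$. Hence $\frac d{dt}\mathcal F\leq-(1+\mathcal F^2)/C$, and $T\leq\pi C$.
\end{example}

\section{Proof of main theorems}\label{SecProofs}
\begin{proof}[Proof of Theorem \ref{Thm3}]
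\texttt{The inequality.} Fix $\lambda$ and let $K=1+\cI_\lambda(\rho)$. If $\lambda\leq0$, Lemma \ref{LemNeg} gives $W\leq CK$. If $0<\lambda K\leq\eta_0$, Lemma \ref{LemHot} gives $2W=\int\rho\,\psi_g+\int f\psi\leq CK^2$. If $\lambda K>\eta_0$, then \eqref{virial0} gives $W\leq CK^{3/2}$. This proves \eqref{mainineq}.

Now suppose that $\cI_{\lambda_j}(\rho_j)\to0$. By \eqref{virial0}, the sequence $\lambda_j$ is bounded above. Passing to a subsequence, we may assume that the $\lambda_j$ have a fixed sign, that $\lambda_j\to\lambda\in[-\infty,\infty)$, and that $\rho_j$ converges weakly to a probability measure $\mu$ on $\overline B$. We may also assume that the potentials $\psi_j$ converge to the potential $\psi$ of $\mu$, in $L^1(B)$ and almost everywhere. If $\lambda_j\geq0$, the Poincar\'e inequality lets us assume that $\phi_j=\sqrt{\rho_j}\,e^{-\lambda_j\psi_j/2}$ converges almost everywhere to a constant.

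\medskip\texttt{Case $\lambda>0$.} By \eqref{mainineq} and \eqref{LlogL} with $S=B$, the densities $\rho_j$ are bounded in $L\log L$. So they are uniformly integrable. Hence $\rho_j=\phi_j^2e^{\lambda_j\psi_j}$ converges in $L^1$ to a probability density $\rho\propto e^{\lambda\psi}$.

By Lemma \ref{LemProj}, the length $\ell$ in Lemma \ref{LemWells} is at most $C/L$, uniformly in $j$. That lemma and uniform integrability give
\[
\lim_{L\to\infty}\limsup_{j\to\infty}\int(\psi_j-L)_+\,\rho_j=0 .
\]
For fixed $L$, we have $\int\min(\psi_j,L)\rho_j\to\int\min(\psi,L)\rho$. Thus $W(\rho_j)\to W(\rho)$.

By Proposition \ref{PropSym}, $\rho$ is invariant under every reflection through its barycenter. Its support is $\overline B$, so the barycenter is the origin and $\rho$ is radial. This is alternative (a).

\medskip\texttt{Case $\lambda_j\geq0$, $\lambda=0$.} Write $\rho_j=g_j+f_j$ as in Lemma \ref{LemHot}. Then $\int f_j\psi_j\to0$. Since $\psi_j\geq1/2$ on $B$, also $\int f_j\to0$. The functions $g_j$ are bounded in $L^3$ and converge almost everywhere to a constant. So they converge in $L^2$ to the uniform density. Hence $W(\rho_j)\to3/5$, and (b) holds.

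\medskip\texttt{Case $\lambda_j\leq0$.} By Lemma \ref{LemNeg}, pairs at distance less than $r$ contribute at most $C\sqrt r$ to $W(\rho_j)$. Hence $W(\rho_j)\to W(\mu)$. The first inequality in \eqref{neg} shows that $\mu$ is rotation invariant. If $\lambda=-\infty$, the second shows that $\mu$ is carried by $\partial B$, and $W(\mu)=1/2$.

If $\lambda$ is finite, then $\lambda_j\psi_j$ is uniformly bounded. So a subsequence of $\phi_j$ converges in $L^2$ to a constant, and $\mu\propto e^{\lambda\psi}$. By \eqref{radialW}, this density is nondecreasing in $r$. Hence $m(r)\leq r^3$ and $W(\mu)\leq3/5$. Again (b) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
We begin with two facts that hold for every $M$. Call a regular density \emph{admissible} if it satisfies Assumption \ref{A1}, and write $\cI(\rho)=\cI_{\lambda(\rho)}(\rho)$.

First, let $\rho_j$ be admissible with $\cI(\rho_j)\to0$. Then alternative (b) of Theorem \ref{Thm3} is impossible. For $c>0$, this is because $W(\rho_j)$ is bounded by \eqref{mainineq}, so $\lambda(\rho_j)$ is bounded below by a positive constant. For $c=0$, it is because $W(\rho_j)=-M>3/5$. Therefore
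\begin{equation}\label{PS}
\text{a subsequence of $\rho_j$ converges in $L^1$ to an isothermal sphere of energy $M$.}
\end{equation}

Second, let $c>0$, let $\rho$ be admissible, and put $K=1+\cI(\rho)$. By \eqref{mainineq} and \eqref{virial0},
\[
\frac c{|M|+CK^2}\leq\lambda(\rho)\leq4(3+\sqrt K).
\]
By \eqref{LlogL} with $S=B$, we have $-\log|B|\leq\int\rho\log\rho\leq C\sqrt K$. Hence there is $C_1=C_1(c,M)$ such that
\begin{equation}\label{Riccati}
\cE(\rho)^2\leq C_1\big(1+\cI(\rho)\big).
\end{equation}

Now let $M<M_*(c)$. By Proposition \ref{PropSpheres}, no isothermal sphere has energy $M$. By \eqref{PS}, the infimum $\iota$ of $\cI$ over admissible densities is positive. If $c=0$, then \eqref{dissipation} gives $\iota T\leq\cE(\rho_0)+\log|B|$. If $c>0$, then \eqref{Riccati} gives $1+\cE^2\leq C\cI$ with $C=C(c,M)$. So $\frac d{dt}\arctan\cE(\rho_t)\leq-1/C$, and $T\leq\pi C$. The density is unbounded by Proposition \ref{PropLocal}.

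Sharpness follows from Proposition \ref{PropSpheres} and the intermediate value theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
The function $\cE(\rho_t)$ is bounded below. This is clear for $c=0$. For $c>0$, if it fell below $-\sqrt{2C_1}$, then \eqref{Riccati} would give $\frac d{dt}\cE\leq-\cE^2/(2C_1)$ from that time on. This contradicts $T=\infty$. Thus $\int_0^\infty\cI(\rho_t)\,dt<\infty$.

Given $t_j\to\infty$, choose $t_j'\in[t_j,t_j+1]$ with $\cI(\rho_{t_j'})\to0$. By \eqref{dissipation}, $\cW_2(\rho_{t_j},\rho_{t_j'})\to0$. By \eqref{PS}, every limit point of the trajectory is an isothermal sphere of energy $M$. The set of limit points is nonempty and connected, because the trajectory is continuous in a compact metric space. It is countable by Proposition \ref{PropSpheres}. So it is a single point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm4}]
\texttt{Iteration.} Let $\delta_*\leq\bar\delta$ be a small absolute constant, and put $a_*=\bar a(\delta_*)/2$. Starting from $\delta_0=\delta_*$, we apply Proposition \ref{PropStep} repeatedly. This gives times $t_k$ at which the solution is a $\delta_k$-shell with parameters $(a_k,R_k)$. We take $\delta_{k+1}=\delta_k/2$ if $a_{k+1}\leq\bar a(\delta_k/2)/2$, and $\delta_{k+1}=\delta_k$ otherwise.

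The time unit $R_k^3/a_k$ is multiplied by at most $3\omega$ at each step. So all later steps take place before $\sigma=2$ in the variables of step $k$. By \eqref{farfield},
\begin{equation}\label{almostmono}
a_j\leq(1+10\delta_k)a_k\qquad(j\geq k).
\end{equation}
By induction, $a_k\leq\bar a(\delta_k)$ for all $k$, and the iteration never stops. Moreover, if $\liminf a_k=0$, then $a_k\to0$ and $\delta_k\to0$.

\medskip\texttt{Moving frame.} Define $R(\tau)$ by interpolating the values $R_k^3$ linearly in $\tau$. Put
\[
s=-\log R,\qquad y=\frac rR,\qquad\hat a=-2R^2\frac{dR}{d\tau},\qquad\eps=\frac{2R\theta}{\hat a},
\]
and $s_k=-\log R_k$. Equation \eqref{masseq} becomes
\[
m_s=\cL m:=\eps\,m_{yy}+b\,m_y,\qquad b=\frac{2m}{\hat ay^2}-y-\frac{2\eps}y,\qquad0<y<e^s .
\]
We regard $\cL$ as a linear operator with given coefficients. On $[s_k,s_{k+1}]$, Proposition \ref{PropStep} gives
\begin{equation}\label{params}
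\hat a=(1+O(\delta_k))\,a_k,\qquad\eps=(1+O(\delta_k))\,\frac{a_k}c,\qquad dt=\eps R^2\,ds .
\end{equation}
In particular, $t_k$ has a finite limit. Since $\theta$ is comparable to $a_k^2/R_k\to\infty$, this limit is $T$.

Let $b_0(y)=2y^{-2}-y$. It vanishes at $y_*=2^{1/3}$, and $\int_1^{y_*}b_0=\kappa$. By \eqref{farfield} and \eqref{front}, on $[s_k,s_{k+1}]$ we have
\begin{equation}\label{drift}
\begin{gathered}
b\leq b_0+C\delta_k\quad(y\geq\tfrac12),\qquad m\leq2\delta_ka_k\quad(y\leq1-C\delta_k),\\
b\geq b_0-C\delta_k-2\eps\quad\text{and}\quad|m-a_k|\leq C\delta_ka_k\qquad(1+C\delta_k\leq y\leq2).
\end{gathered}
\end{equation}
Mass thus escapes from the shell over a barrier of height $\kappa$, at noise level $\eps$. We now estimate the escape time from both sides.

Fix $\zeta\in(0,1/10]$ and an index $k$ such that $\delta:=\delta_k$ is at most a small absolute multiple of $\zeta$. We choose $\delta_*$ so that this holds for $\zeta=1/10$ and all $k$. Let $k^+\leq\infty$ be the first index $j>k$ with $a_j<(1-\zeta)a_k$. Put $\eps_0=a_k/c$ and $s'=s-s_k$. By \eqref{almostmono} and \eqref{params}, we have $|\eps/\eps_0-1|\leq2\zeta$ on $[s_k,s_{k^+})$.

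\medskip\texttt{Upper bound on the escape time.} Define $h$ on $[1-\zeta,\infty)$ by
\[
h(1-\zeta)=0,\qquad h'(y)=\frac1\zeta\exp\Big(\frac{1+3\zeta}{\eps_0}\int_y^\infty(b_0+2\zeta)_+\Big).
\]
Since $(1-2\zeta)(1+3\zeta)\geq1$, we have
\[
\cL h\leq h'\big(b_0+\zeta-(b_0+2\zeta)_+\big)\leq-\zeta h'\leq-1 .
\]
Let $S=4h(2)$, and suppose that $s_{k^+}>s_k+S$. Consider
\[
\overline m=a_k\Big[4\delta+2\delta\big(e^{-s'}y+10(1-e^{-s'})\big)+\frac{h(y)+S-s'}S\Big]
\]
for $0\leq s'\leq S$ and $1-\zeta\leq y\leq e^s$. Since $b+y\leq10$, we have $\overline m_s\geq\cL\overline m$.

We also have $\overline m\geq m$ on the parabolic boundary. At $s'=0$ this follows from \eqref{shell}, and at $y=1-\zeta$ from \eqref{drift} and \eqref{almostmono}. For the wall $y=e^s$, note that \eqref{shell} gives $1\leq a_k(1+\delta/R_k)$. Since $a_k\leq1/2$, we get $\overline m\geq2\delta a_k/R_k\geq1$ there.

The maximum principle gives $m(s_k+S,2)\leq a_k(28\delta+1/4)<a_k/2$. This contradicts \eqref{drift} and the definition of $k^+$. Hence
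\begin{equation}\label{upper}
s_{k^+}-s_k\leq4h(2)\leq\frac8\zeta\exp\frac{\kappa+C\zeta}{\eps_0}.
\end{equation}
With $\zeta=1/10$, this shows that $k^+$ is always finite. So $a_k\to0$ and $\delta_k\to0$. For any fixed $\zeta$, the bound \eqref{upper} therefore holds for all large $k$.

\medskip\texttt{Lower bound on the escape time.} Let $y_1=1+\zeta$ and $y_2=y_*-\zeta$. On $[y_1,y_2]$ we have $3\zeta\leq b_0\leq1$. Put
\[
\Phi(y)=(1-2\zeta)\int_{y_1}^y(b_0-\zeta),\qquad\gamma=\frac1{\eps_0}e^{-\Phi(y_2)/\eps_0}.
\]
Then $\zeta\leq\Phi'<1$. For large $k$, \eqref{drift} gives $b\leq2$ and $b-(\eps/\eps_0)\Phi'\geq\zeta/2$ on $[y_1,y_2]$. So, for large $k$,
\[
\cL\big(-e^{-\Phi/\eps_0}\big)=\frac{e^{-\Phi/\eps_0}}{\eps_0}\Big[\Phi'\Big(b-\frac\eps{\eps_0}\Phi'\Big)+\eps\Phi''\Big]\geq0 .
\]
It follows that
\[
\underline m=\Big(1-\frac\zeta4\Big)a_k\Big[1-e^{-\Phi/\eps_0}-\gamma(y+2s')\Big]
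\]
is a subsolution on $[s_k,s_{k^+}]\times[y_1,y_2]$. It lies below $m$ at $s'=0$ and at $y=y_1$. At $y=y_2$ we have $\underline m_y<0\leq m_y$, so $m-\underline m$ has no minimum there. Hence $m\geq\underline m$.

On the other hand, $m(s_{k^+},y_2)\leq(1-\zeta/2)a_k$ for large $k$, by \eqref{drift} and the definition of $k^+$. Therefore $\gamma\big(3+2(s_{k^+}-s_k)\big)\geq\zeta/4$. Since $\Phi(y_2)\geq\kappa-C\zeta$, we obtain, for small $\zeta$ and large $k$,
\begin{equation}\label{lower}
s_{k^+}-s_k\geq\exp\frac{\kappa-C\zeta}{\eps_0}.
\end{equation}

\medskip\texttt{The rate.} Fix a small $\zeta$ and a large $k_0$. Define $k_{i+1}=k_i^+$ and $e_i=a_{k_i}/c$. Then $1-2\zeta\leq e_{i+1}/e_i\leq1-\zeta$. For $s\in[s_{k_i},s_{k_{i+1}})$ with $i\geq1$, the bounds \eqref{lower} and \eqref{upper} give
\[
\frac{\kappa-C\zeta}{e_{i-1}}\leq\log s\leq\frac{\kappa+C\zeta}{e_i}+O(1),
\]
where the last term is bounded independently of $i$. Since $\zeta$ is arbitrary,
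\begin{equation}\label{epsrate}
\eps(s)\sim\frac\kappa{\log s}\qquad(s\to\infty).
\end{equation}
By \eqref{params},
\[
T-t=\int_s^\infty\eps(u)e^{-2u}du\sim\frac{\eps R^2}2,\qquad\theta\sim\frac{c\,\eps^2}{2R}.
\]
In particular, $\log s\sim\log\log\frac1{T-t}$. Eliminating $R$ gives \eqref{loglog}.

\medskip\texttt{Entropy and final state.} Constants may now depend on $c$. Any coupling of $\rho_{t_k}$ and $\rho_{t_{k+1}}$ moves a mass of at least $a_k/2$ from $\{|x|\geq0.9R_k\}$ to $\{|x|\leq0.7R_k\}$. Also $t_{k+1}-t_k\leq Ca_kR_k^2$. By \eqref{dissipation}, $\cE$ decreases by at least $1/C$ at each step. So $\cE(\rho_t)\to-\infty$.

Let $\chi$ be smooth, radial, and constant near the origin and near $\partial B$. Then
\[
\frac d{dt}\int\chi\rho=\int\Big(\Delta\chi-\frac{\lambda m}{r^2}\chi'\Big)\rho
\]
is bounded. Such functions are dense among continuous radial functions, so $\rho_t$ has a weak limit $\mu_T$.

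By \eqref{farfield}, $m(t,4R_k)\leq(1+C\delta_k)a_k$ for all $t\in[t_k,T)$. Now take $\chi$ nonincreasing, equal to $1$ for $r\leq2R_k$ and to $0$ for $r\geq3R_k$, with $|\Delta\chi|\leq CR_k^{-2}$. Then $\frac d{dt}\int\chi\rho\geq-Ca_kR_k^{-2}$, while $T-t_k\leq Ca_kR_k^2$. Hence $\mu_T(\{|x|\leq3R_k\})\sim a_k$. Together with \eqref{params} and \eqref{epsrate}, this gives \eqref{finalmass}. The measure $\mu_T$ is rotation invariant and gives no mass to the origin, so it has no atom.
\end{proof}

\end{document}
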